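\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large Concentration of nuclear and lattice norms of random sums with independent $p$-sub-exponential coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
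Let $p>0$ and let $X_1,\dots,X_n$ be independent $p$-sub-exponential random variables whose standard deviations are comparable to a common bound on their $\psi_p$-norms. We prove that $\|v_0+\sum X_iv_i\|$ satisfies a dimension-free concentration inequality, for arbitrary vectors $v_i$, in two cases: for the nuclear norm of matrices, and for every lattice norm which is $q$-concave with constant one, $q<\infty$. The second case includes $L^1$ and all mixed $L^q$-norms with finite exponents. No smoothness of the norm is needed. For $p=2$ we obtain the Gaussian concentration inequality, without the logarithmic factor which is unavoidable for general norms. It follows that a Banach lattice has an equivalent norm with this concentration property if and only if it has finite cotype.
\end{abstract}

{\it 2020 Mathematics Subject Classification: 60E15, 46B09, 46B42, 60B20}.

{\it Key words: concentration of norms, sub-Weibull variables, nuclear norm, Banach lattices, cotype.}

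\section{Introduction and results}

A norm of a Gaussian vector fluctuates no more than the worst linear functional dominated by that norm. Talagrand \cite{Tal} proved a similar statement for independent bounded coordinates. For sub-Gaussian coordinates it is false in general \cite{Ada}. The laws whose products concentrate all convex Lipschitz functions in the Gaussian way form a smaller class \cite{GRSST}. For general sub-Gaussian laws one loses a factor $\sqrt{\ln n}$ \cite{KZ}, and Huang and Tikhomirov \cite{HT} determined the loss exactly at every deviation level.

For some particular norms there is no loss. The Euclidean norm is the standard example \cite[Th.3.1.1]{Ver}. Zajkowski \cite{Zaj} showed that, for $p\ge2$, the same holds for the norm $|x|_p=(\sum|x_i|^p)^{1/p}$ of a vector with independent $p$-sub-exponential coordinates having equal $p$-th absolute moments; see \cite{HMR} for infinitely divisible coordinates. Euclidean norms of linear images were treated in \cite{RV,GSS,Sam}, and the dependence on the distribution in the Euclidean case was refined in \cite{JLPY,SL}. The proofs in \cite{Ver,Zaj,RV,GSS,Sam} use the fact that a power of the norm is a sum of independent terms or a quadratic form. This tool is already unavailable for $|BX|_1$, where $B$ is a general matrix.

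Our purpose is to find geometric conditions on a norm which give dimension-free concentration for all linear images of $X$. Recall that
$$
\|X\|_{\psi_p}=\inf\{K>0:\ \E\exp(|X/K|^p)\le2\},\qquad p>0,
$$
and put $\bar p=\max\{p,2\}$. The following variant of the examples in \cite{Ada,HT} shows what has to be excluded.

\begin{exa}\label{bad}
Let $n\ge3$ and let $X_1,\dots,X_n$ be independent and symmetric, with $|X_i|=(\ln n)^{1/p}$ with probability $1/n$ and $|X_i|=1$ otherwise. Then $\|X_i\|_{\psi_p}\le2^{1/p}$ and $\Var X_i\ge1$. The variable $|X|_\infty$ takes each of the values $1$ and $(\ln n)^{1/p}$ with probability at least $1/4$. Hence $|X|_\infty$ and $|X|_{\bar p}+|X|_\infty$ have unbounded fluctuations. The second norm is $2$-equivalent to $|\cdot|_{\bar p}$, so concentration is not preserved by passing to an equivalent norm.
\end{exa}

Let $v_0,\dots,v_n$ be vectors in a normed space $E$. Put $\phi_p(t)=t^2$ for $|t|\le1$ and $\phi_p(t)=|t|^p$ for $|t|>1$, and define
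$$
\sigma_p(r)=\sup\Big\{\Big\|\sum_{i=1}^nh_iv_i\Big\|:\ \sum_{i=1}^n\phi_p(h_i)\le r\Big\},\qquad
\Lip_a=\sup_{|h|_a\le1}\Big\|\sum_{i=1}^nh_iv_i\Big\|.
$$
For $p\ge2$ we have $\sigma_p(r)\le\min\{\sqrt r\Lip_2,r^{1/p}\Lip_p\}$. For $p\le2$ we have $\sigma_p(r)\le\sqrt r\Lip_2+r^{1/p}\Lip_p$.

The {\it nuclear norm} of a matrix, or of a trace class operator, is the sum of its singular values. A real Banach lattice is {\it $q$-concave with constant one} if
$$
\Big(\sum_k\|x_k\|^q\Big)^{1/q}\le\Big\|\Big(\sum_k|x_k|^q\Big)^{1/q}\Big\|
$$
for all finite families $(x_k)$. By Minkowski's inequality this holds for $L^a$ with $1\le a\le q$, and for the mixed spaces $L^{a_1}(L^{a_2}(\cdots))$ of any finite depth with all $a_k\in[1,q]$. Our main result is the following.

\begin{thm}\label{main}
Let $p,\kappa,K>0$. Let $E$ be either the trace class with the nuclear norm, or a Banach lattice which is $q$-concave with constant one for some $q<\infty$. Let $X_1,\dots,X_n$ be independent real random variables such that
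\begin{equation}\label{hyp}
\|X_i\|_{\psi_p}\le K,\qquad \Var X_i\ge\kappa^2K^2 .
\end{equation}
Then, for all $v_0,\dots,v_n\in E$, the variable $Z=\|v_0+\sum_{i=1}^nX_iv_i\|$ satisfies
\begin{equation}\label{tail}
\PP\big(|Z-\E Z|>CK\sigma_p(r)\big)\le e^{-r}\qquad(r\ge1).
\end{equation}
In particular,
\begin{equation}\label{psi}
\|Z-\E Z\|_{\psi_p}\le CK\Lip_{\bar p}.
\end{equation}
The constant $C$ depends only on $p$, $\kappa$ and, in the lattice case, on $q$.
\end{thm}

We say that a norm has the {\it $\psi_p$-concentration property} if for every $\kappa>0$ there is $C$ such that (\ref{hyp}) implies (\ref{psi}) for all $n$, $K$ and $v_0,\dots,v_n$. By the Maurey--Pisier theorem \cite{MP}, a Banach space has finite cotype exactly when it does not contain $(1+\eps)$-isomorphic copies of $\ell_\infty^n$ for all $n$ and $\eps>0$. For lattices this is the only obstruction which survives renorming.

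\begin{thm}\label{cotype}
Let $p>0$. A Banach lattice admits an equivalent norm with the $\psi_p$-concentration property if and only if it has finite cotype. In that case one equivalent lattice norm works for all $p$.
\end{thm}

\begin{rem}
For $p=2$, inequality (\ref{tail}) has the form of the Gaussian concentration inequality. For $p\ge1$ and symmetric Weibull coefficients, $\sigma_p(r)$ is comparable to the weak $r$-th moment of the sum \cite{GK}, so the order of (\ref{tail}) is optimal already for $E=\R$. The comparison of weak and strong moments of Lata\l a and Strzelecka \cite{LS} holds in all normed spaces, but it has a constant factor in front of $\E Z$ and so does not control $Z-\E Z$. The variance condition in (\ref{hyp}) cannot be dropped, even for the Euclidean norm \cite[Prop.3.1]{HT}.
\end{rem}

\begin{rem}
Take $E=\ell_p^n$ with $p\ge2$, $v_0=0$ and $v_i=e_i$, and multiply the $X_i$ by independent signs. Then (\ref{psi}) gives the main theorem of \cite{Zaj}, apart from its explicit constant. Taking $E=\ell_2$ gives the dimension-free estimates of \cite{RV,Sam} in the same sense. We do not optimize the dependence on $\kappa$.
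\end{rem}

The difficulty comes from rare large coordinates. If they occur with frequency $\delta$, the Lipschitz property bounds their effect by a quantity of order $\delta^{1/2}$, and this just fails to be enough. For our norms we improve the exponent to $5/9$. We then reveal the large coordinates at random times to turn this gain into exponential tails. Section \ref{sec2} contains the geometric estimates, and Section \ref{sec3} contains the proofs of the theorems.

\section{Spaces with admissible norms}\label{sec2}

All spaces in this section are finite-dimensional. We fix a Borel choice of functionals $\nabla_x$ of norm at most one with $\langle\nabla_x,x\rangle=\|x\|$, and put
$$
B_x(y)=\|x+y\|-\|x\|-\langle\nabla_x,y\rangle .
$$
This function of $y$ is convex and nonnegative. If $Y$ is centered, then $\E B_x(Y)=\E\|x+Y\|-\|x\|$. From now on $\eps,\eps_j$ denote independent random signs, and $C$ may change from line to line.

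We begin with the space $\HH$ of Hermitian matrices of a given size. Its nuclear, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For $M\in\HH$ we write $\Lambda=|M|$ and $S=\sgn M$, where $\sgn0=1$, and we take $\nabla_M=S$. Define
$$
V_M(Y)=\max\{\tr YJ-\tr\Lambda J^2:\ J\in\HH,\ \|J\|_\infty\le1\}.
$$
The function $V_M$ is convex and even, $0\le V_M(Y)\le\|Y\|_1$, and $V_M(tY)\le t^2V_M(Y)$ for $t\ge1$. Comparing a maximizer $J$ with $tJ$ as $t\uparrow1$, we get
\begin{equation}\label{opt}
\tr\Lambda J^2\le V_M(Y).
\end{equation}
Expanding the square shows that, for $T\in\HH$ with $\|T\|_\infty\le1$,
\begin{equation}\label{near}
\|(T-S)\Lambda^{1/2}\|_2^2\le2(\tr\Lambda-\tr MT).
\end{equation}
Next, if $-H\le N\le H$, then for every matrix $Q$
\begin{equation}\label{CS}
\tr QHQ^*\le2\re\tr QSNQ^*+2\|Q\|_\infty^2(\tr H-\tr SN).
\end{equation}
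Indeed, $H-SN=(1-S)H_++(1+S)H_-$, where $H_\pm=(H\pm N)/2\ge0$. Since $(1\mp S)^2=2(1\mp S)$, the Cauchy--Schwarz inequality gives
$$
|\tr Q(H-SN)Q^*|\le\|Q\|_\infty\big(2\tr(H-SN)\big)^{1/2}(\tr QHQ^*)^{1/2},
$$
and (\ref{CS}) follows. For any matrix $P$ we write $Y^P=Y-(1-P)Y(1-P)^*$. The constants in the next three lemmas are absolute.

\begin{lem}\label{basic}
For $M,Y,Y'\in\HH$ we have
$$
B_M(Y)\le2V_M(Y),\qquad V_{M+Y}(Y')\le4V_M(Y')+48V_M(Y).
$$
If $W$ is a centered random element of $\HH$, $P$ is deterministic with $\|P\|_\infty\le2$, and $L\ge5$, then
\begin{equation}\label{KL}
\E V_M(W^P)\le10L\big(\tr P\Lambda P^*+\E B_M(W)\big)+\frac6L\,\E V_M(W).
\end{equation}
\end{lem}
\begin{proof}
Let $N=M+Y$ and $T=\sgn N$. Then $B_M(Y)=\tr Y(T-S)-(\tr\Lambda-\tr MT)$. So (\ref{near}) and the choice $J=(T-S)/2$ give the first inequality.

Let $J\in\HH$, $\|J\|_\infty\le1$, and $J'=(J^2S+SJ^2)/2$. Then $\|J'\|_\infty\le1$ and $\|J'\Lambda^{1/2}\|_2\le\|J\Lambda^{1/2}\|_2$. By (\ref{CS}) with $H=|N|$ and $Q=J$,
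\begin{equation}\label{base}
\tr|N|J^2\le2\tr\Lambda J^2+2\tr YJ'+2B_M(Y)\le4\tr\Lambda J^2+6V_M(Y).
\end{equation}
Hence $V_M(Y')\le4V_N(Y')+\frac32V_M(Y)$. Taking $Y'=2Y$ and using $V_M(2Y)\ge2V_M(Y)$, we get $V_M(Y)\le32V_N(Y)$. Thus $V_M(Y')\le4V_N(Y')+48V_N(Y)$. Interchanging $M$ and $N$ gives the second inequality.

Now let $N=M+W$. Since $N^P=PN+NP^*-PNP^*$, the Cauchy--Schwarz inequality gives
$$
|\tr JN^P|\le(L+1)\tr P|N|P^*+L^{-1}\tr|N|J^2,
$$
and the same holds for $M$. Using $W^P=N^P-M^P$, (\ref{base}) and $L\ge5$, we obtain
$$
V_M(W^P)\le(L+1)\tr P(|N|+\Lambda)P^*+6L^{-1}V_M(W).
$$
Finally, (\ref{CS}) and $\E N=M$ give $\E\tr P|N|P^*\le2\tr P\Lambda P^*+8\E B_M(W)$.
\end{proof}

The next lemma is the source of the gain over the exponent $1/2$. Its first step adapts the truncation argument used by Haagerup and Musat \cite{HM} for the noncommutative Khintchine inequality.

\begin{lem}\label{gain}
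Let $M,A_1,\dots,A_n\in\HH$. For $0<\gamma\le1/2$ put $Y_\gamma=\sum(\delta_i-\gamma)A_i$, where the $\delta_i$ are independent Bernoulli variables with mean $\gamma$. If $0<\delta\le\gamma\le1/2$, then
$$
\E V_M(Y_\delta)\le C\big(\E B_M(Y_\gamma)+\delta^{5/8}\gamma^{-1/8}\,\E V_M(Y_{1/2})\big).
$$
\end{lem}
\begin{proof}
For $u>0$ call a family $(J_i)$ in $\HH$ {\it feasible} if $\|J_i\|_\infty\le1$ and $Q:=u\sum J_i^2\le1$. Let $k(u)$ be the maximum of $u\sum\tr A_iJ_i-\tr\Lambda Q$ over feasible families. As in (\ref{opt}), a maximizer satisfies $\tr\Lambda Q\le k(u)$. Replacing $J_i$ by $J_i/\sqrt m$ shows that
\begin{equation}\label{sqrt}
k(mu)\ge\sqrt m\,k(u)\qquad(m\ge1).
\end{equation}

{\it Step 1.} We show that, for $u=\gamma(1-\gamma)$,
\begin{equation}\label{two}
k(u)/8\le\E V_M(Y_\gamma)\le2k(u).
\end{equation}
For an $\HH$-valued function $F$ of $(\delta_i)$ put $\partial_iF=\E(F|\delta_i=1)-\E(F|\delta_i=0)$. Then $\E\tr Y_\gamma F=u\sum\tr A_i\partial_iF$, and $u\sum(\partial_iF)^2\le\E F^2$ by Bessel's inequality. If $F$ is a maximizer for $V_M(Y_\gamma)$, then $(\partial_iF/2)$ is feasible. This gives the upper bound.

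Now let $(J_i)$ be a maximizer for $k(u)$ and put $H=\sum(\delta_i-\gamma)J_i$, so that $\E H^2=Q$. Separating the diagonal terms of $H^2$ from the others, we find
$$
\E H^4\le Q^2+u\sum_iJ_i^4+2u^2\sum_{i\ne l}J_iJ_l^2J_i\le4Q.
$$
Let $F=H-4\sin(H/4)$. Then $\E F^2\le\E H^4/16\le Q/4$. Let $H_b$ denote $H$ with $\delta_i$ replaced by $b$. By Duhamel's formula, $\partial_iF$ is the Hermitian part of
$$
\E\int_0^1\big(J_i-e^{\mathrm isH_1/4}J_ie^{\mathrm i(1-s)H_0/4}\big)\,ds .
$$
For a unit vector $z$, the quadratic form of the integrand at $z$ has modulus at most $(s|H_1z|_2+(1-s)|H_0z|_2)/4$, and $\E|H_bz|_2\le2$. So $\|\partial_iF\|_\infty\le1/2$. Thus $(2\partial_iF)$ is feasible, and
$$
2\E\tr Y_\gamma F\le k(u)+\tr\Lambda Q=\E\tr Y_\gamma H.
$$
Testing $V_M(Y_\gamma)$ with $\sin(H/4)=(H-F)/4$, we get
$$
\E V_M(Y_\gamma)\ge\tfrac18\big(k(u)+\tr\Lambda Q\big)-\tfrac1{16}\tr\Lambda Q\ge\tfrac18k(u).
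$$

{\it Step 2.} Let $u=\delta(1-\delta)$ and $mu=\gamma(1-\gamma)$. We claim that
\begin{equation}\label{claim}
k(u)\le C\big(\E B_M(Y_\gamma)+m^{-5/8}k(mu)\big).
\end{equation}
By (\ref{sqrt}) we may assume that $m$ exceeds a large absolute constant. Let $(J_i)$ be a maximizer for $k(u)$, and let $P$ be the spectral projection of $Q$ for $(m^{-1/4},\infty)$. Then $\tr P\Lambda P\le m^{1/4}k(u)$. Put $J_i'=(1-P)J_i(1-P)$, and let $k^P$ be the function $k$ for the family $(A_i^P)$. We have
$$
k(u)\le k^P(u)+u\sum\tr A_iJ_i'.
$$
By (\ref{sqrt}), (\ref{two}) and (\ref{KL}) with $L=m^{1/8}$,
$$
k^P(u)\le8m^{-1/2}\E V_M(Y_\gamma^P)\le C\big(m^{-1/8}k(u)+\E B_M(Y_\gamma)+m^{-5/8}k(mu)\big).
$$
Moreover $u\sum J_i'^2\le(1-P)Q$, so $(m^{-3/8}J_i')$ is feasible for $k(mu)$. This gives
$$
u\sum\tr A_iJ_i'\le m^{-5/8}k(mu)+m^{-3/8}k(u).
$$
For large $m$ the terms with $k(u)$ can be absorbed, and (\ref{claim}) follows. It remains to use (\ref{two}), together with $m\ge\gamma/(2\delta)$ and $k(mu)\le2\sqrt\gamma\,k(1/4)$.
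\end{proof}

We also need an estimate which can be summed over scales. Fix a positive definite matrix $D$ and put
$$
F_s(M)=V_{sD}(M),\qquad\Delta_s=F_0-2F_s+F_{2s}.
$$
Since $F_0=\|\cdot\|_1$ and $0\le F_0-F_s\le s\tr D$, a telescoping sum gives
\begin{equation}\label{tel}
\sum_{j=0}^l2^{-j}\Delta_{2^j}(M)\le2\big(F_0(M)-F_1(M)\big)\le2\tr D.
\end{equation}

\begin{lem}\label{scale}
Let $M\in\HH$, $s>0$, $Y=s(R+R^*)$ and $\beta=s\tr R^*D^{-1}R$. Then
$$
V_M(Y)\le C\big(\E B_M(\eps Y)+\E\Delta_s(M+\eps Y)+\beta\big).
$$
\end{lem}
\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{beta}
\tr YG\le2\sqrt\beta\,(s\tr DG^2)^{1/2}\qquad(G\in\HH).
\end{equation}
Let $T_\pm$ be maximizers for $F_s(M\pm Y)$ and let $G=(T_+-T_-)/2$. Testing $F_s(M)$ with $(T_++T_-)/2$, we get
$$
\E F_s(M+\eps Y)-F_s(M)\le\tr YG-s\tr DG^2\le\beta.
$$
As $F_0$ and $F_{2s}$ are convex, $\Delta:=\Delta_s(M)\le\E\Delta_s(M+\eps Y)+2\beta$. So it suffices to prove the lemma with $\Delta$ in place of $\E\Delta_s(M+\eps Y)$.

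Let $T$ be a maximizer for $F_s(M)$. Testing $F_{2s}(M)$ with $T$ and using (\ref{near}), we obtain
\begin{equation}\label{TS}
\tr\Lambda-\tr MT\le\Delta,\qquad\|(T-S)\Lambda^{1/2}\|_2^2\le2\Delta.
\end{equation}
The first order condition at $T$ says that $\Gamma=M-s(DT+TD)$ satisfies $\tr\Gamma T=\|\Gamma\|_1$. Put
$$
N=TMT,\qquad H=sTDT+sT^2DT^2+T|\Gamma|T .
$$
Then $-H\le N\le H$ and $\tr H\le2s\tr DT^2+\tr\Gamma T=\tr MT\le\tr\Lambda$. Writing $T=S+(T-S)$ and using (\ref{TS}), we also get $\tr SN\ge\tr\Lambda-4\Delta$.

Let $J$ be a maximizer for $k:=V_M(Y)$ and put $\hat J=TSJST$. By (\ref{opt}) and (\ref{TS}), both $\|JT\Lambda^{1/2}\|_2$ and $\|JST\Lambda^{1/2}\|_2$ are at most $\sqrt k+\sqrt{2\Delta}$. Hence (\ref{CS}) with $Q=JS$ gives
$$
s\tr D\hat J^2\le\tr QHQ^*\le2(\sqrt k+\sqrt{2\Delta})^2+8\Delta\le4k+16\Delta.
$$
Let $P=1-ST$, so that $\tr P\Lambda P^*\le2\Delta$. By (\ref{KL}) with $W=\eps Y$ and $L=24$, and by (\ref{beta}),
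$$
k\le V_M(Y^P)+\tr Y\hat J\le C\big(\Delta+\E B_M(\eps Y)\big)+k/4+2\sqrt{\beta(4k+16\Delta)}.
$$
The last term is at most $16\beta+k/4+\Delta$, and the lemma follows.
\end{proof}

The following definition collects what the probabilistic argument needs.

\begin{dfn}\label{adm}
A normed space $E$ is {\it $C_0$-admissible} if there is a continuous function $U_x(y)$ on $E\times E$, convex and even in $y$, with $0\le U_x(y)\le\|y\|$ and the following properties.

(a) $U_x(2y)\le C_0U_x(y)$, $B_x(y)\le C_0U_x(y)$ and $U_{x+y}(z)\le C_0(U_x(y)+U_x(z))$.

(b) For each $x$ there is a linear map $\pi$ from $E$ to a space $\HH$ such that $\|\pi x\|_1=\|x\|$ and, for all $y$, we have $\|\pi y\|_1\le\|y\|$ and
$$
C_0^{-1}V_{\pi x}(\pi y)\le U_x(y)\le C_0\big(B_x(y)+V_{\pi x}(\pi y)\big).
$$

(c) If $x=x_0+\sum_{j=0}^l\eps_jy_j$ with $x_0,y_j\in E$, then
$$
\sum_j2^{-j}\,\E U_x(y_j)\le C_0\,\E\Big\|\sum_j2^{-j}\eps_jy_j\Big\|.
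$$
\end{dfn}

\begin{pro}\label{nuc}
The space $(\HH,\|\cdot\|_1)$ is admissible with an absolute constant.
\end{pro}
\begin{proof}
Take $U=V$. Property (a) follows from Lemma \ref{basic}, and (b) holds with $\pi$ the identity.

For (c) put $a_j=2^{-j}y_j$ and $\mathcal R=\E\|\sum\eps_ja_j\|_1$. The noncommutative Khintchine inequality \cite{LP} gives a decomposition $a_j=b_j+c_j$ with
$$
\tr\Big(\sum b_jb_j^*\Big)^{1/2}+\tr\Big(\sum c_j^*c_j\Big)^{1/2}\le C\mathcal R.
$$
Put $R_j=(b_j+c_j^*)/2$, so that $a_j=R_j+R_j^*$. We may assume $\mathcal R>0$. For small $\eta>0$ the matrix $D=(\eta+\sum R_jR_j^*)^{1/2}$ satisfies
$$
\sum_j\tr R_j^*D^{-1}R_j\le\tr D\le C\mathcal R.
$$
Apply Lemma \ref{scale}, conditionally on the other signs, with $M=x-\eps_jy_j$, $Y=y_j$ and $s=2^j$. We have $V_x(y_j)\le52V_M(y_j)$ and $\E B_M(\eps_jy_j)\le\E\langle\nabla_x,\eps_jy_j\rangle$. Therefore
$$
2^{-j}\E V_x(y_j)\le C\big(\E\langle\nabla_x,\eps_ja_j\rangle+2^{-j}\E\Delta_{2^j}(x)+\tr R_j^*D^{-1}R_j\big).
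$$
Summing over $j$ and using (\ref{tel}) gives (c).
\end{proof}

\begin{pro}\label{lat}
Let $q\ge2$. A lattice norm on $\R^d$ which is $q$-concave with constant one is admissible with a constant depending only on $q$.
\end{pro}
\begin{proof}
Operations on vectors are coordinatewise. Put
$$
U_x(y)=\big\|\sqrt{x^2+y^2}\big\|-\|x\|,\qquad w=|\nabla_x|,\qquad\Psi(z)=\|z^{1/q}\|\quad(z\ge0).
$$
The function $\Psi^q$ is homogeneous and superadditive, so $\Psi$ is concave and increasing. Restrict it to the support of $x$ and let $g$ be a supergradient at $|x|^q$. For $u\ge0$ supported there,
$$
\langle w,u\rangle\le\|u\|\le\|x\|+\langle g,u^q-|x|^q\rangle,
$$
with equalities at $u=|x|$. Hence $w=qg|x|^{q-1}$ on the support of $x$, and
\begin{equation}\label{super}
\big\||x|+h\big\|-\|x\|\le9^{q-1}\langle w,h\rangle\qquad(0\le h\le8|x|).
\end{equation}

(a) We have $(x^2+4y^2)^{q/2}-|x|^q\le2^q((x^2+y^2)^{q/2}-|x|^q)$. By concavity of $\Psi$, this gives $U_x(2y)\le2^qU_x(y)$. Concavity and the two-point hypercontractive inequality
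$$
\tfrac12|x+y|^q+\tfrac12|x-y|^q\le\big(x^2+(q-1)y^2\big)^{q/2}
$$
give $B_x(y)\le B_x(y)+B_x(-y)\le2U_x(\sqrt{q-1}\,y)$. Finally,
$$
2\sqrt{(x+y)^2+z^2}\le|x+2y|+\sqrt{x^2+4z^2}
$$
implies $2U_{x+y}(z)\le B_x(2y)+U_x(2z)$.

(b) Let $\pi y$ be the diagonal matrix with diagonal $wy$. Let $m(y)=\min\{|y|,y^2/|x|\}$, read as $|y|$ where $x=0$. The maximum defining $V_{\pi x}(\pi y)$ is attained at a diagonal matrix, and a scalar computation gives
$$
\tfrac14\langle w,m(y)\rangle\le V_{\pi x}(\pi y)\le\langle w,m(y)\rangle.
$$
The lower bound in (b) follows from $U_x(y)\ge\langle w,\sqrt{x^2+y^2}-|x|\rangle\ge\frac25\langle w,m(y)\rangle$.

For the upper bound write $y=y'+y''$, where $y'=y\one_{\{|y|\le8|x|\}}$. By (\ref{super}), $U_x(y')\le C\langle w,m(y)\rangle$. Since $|x|+|y''|/4\le|x+y''/2|$,
$$
U_x(y''/4)\le B_x(y''/2)+\tfrac12\langle w,|y''|\rangle\le\tfrac12B_x(y)+\tfrac12B_x(-y')+\tfrac12\langle w,m(y)\rangle.
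$$
Convexity and (a) now give $U_x(y)\le C(B_x(y)+\langle w,m(y)\rangle)$.

(c) Let $\mathcal R=\E\|\sum2^{-j}\eps_jy_j\|$ and $D=\max_j2^{-j}|y_j|$. Since $D\le\E|\sum2^{-j}\eps_jy_j|$, we have $\|D\|\le\mathcal R$. Put
$$
d_j(x)=\big\langle|\nabla_x|,\min\{|x|,4^jD^2/|x|\}\big\rangle,
$$
where the minimum is zero if $x$ vanishes at that coordinate. Summing two geometric series in each coordinate, we get $\sum_j2^{-j}d_j(x)\le4\|D\|$.

Fix $j$, and let $x'=x-2\eps_jy_j$ and $G=\{|x|<|y_j|\}$. Then $\langle w,m(y_j)\one_{G^c}\rangle\le d_j(x)$. On $G$ we have $|y_j|\le|x'|\le3|y_j|$. So (\ref{super}) at the point $x'$ gives
$$
\langle w,m(y_j)\one_G\rangle\le\langle w,|x'|\one_G\rangle\le\big\||x'|(1+\one_G)\big\|-\langle\nabla_x,x'\rangle\le Cd_j(x')+B_x(x'-x).
$$
By (b),
$$
U_x(y_j)\le U_x(x'-x)\le C\big(B_x(x'-x)+d_j(x)+d_j(x')\big).
$$
The vectors $x$ and $x'$ have the same law, so $\E B_x(x'-x)=2\E\langle\nabla_x,\eps_jy_j\rangle$ and $\E d_j(x')=\E d_j(x)$. Multiplying by $2^{-j}$ and summing gives (c).
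\end{proof}

\section{Proofs of the results}\label{sec3}

Until the last step of the proof of Theorem \ref{main}, $E$ is a finite-dimensional $C_0$-admissible space. Constants depend only on $C_0$, $p$ and $\kappa$.

\begin{lem}\label{noise}
Let $x=v+\sum X_iv_i$, where $v\in E$ and the $X_i$ are independent and integrable. Let $\bar x=\E x$ and let $X'$ be an independent copy of $X$. Let $z_i$ be functions of $X_i$ such that $|z_i|\le\tau\,\E(|X_i-X_i'|\mid X_i)$, where $\tau\ge1$. If $\delta_i$ are Bernoulli variables with mean $\delta\le1/4$, independent of each other and of $X$, then
$$
\E U_x\Big(\sum(\delta_i-\delta)z_iv_i\Big)\le C\tau^C\delta^{5/9}\,\E U_{\bar x}(x-\bar x).
$$
\end{lem}
\begin{proof}
Let $\bar u=\E U_{\bar x}(x-\bar x)$ and $x'=v+\sum X_i'v_i$. For independent Bernoulli variables $\delta_i$ with mean $\gamma\le1/2$, put
$$
W=\sum\delta_i(X_i'-X_i)v_i,\qquad Y_\gamma=\tfrac12\sum(\delta_i-\gamma)(X_i'-X_i)v_i=\tfrac12W+\tfrac\gamma2(x-x').
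$$
The vector $Y_{1/2}$ has the law of $(x'-x)/4$. So (a) shows that $\E U_x(x'-x)$ and $\E U_x(Y_{1/2})$ are at most $C\bar u$.

Both $x+W$ and $x'$ have the law of $x$. Hence
$$
\E B_x(W)=-\gamma\E\langle\nabla_x,x'-x\rangle=\gamma\E B_x(x'-x).
$$
By convexity and (a), $\E B_x(Y_\gamma)\le C\gamma\bar u$ for every $\gamma\le1/2$.

For fixed $x$ and centered $Y$, the map $\pi$ from (b) satisfies $\E B_{\pi x}(\pi Y)\le\E B_x(Y)$. Apply (b) and Lemma \ref{gain} conditionally on $X$ and $X'$, with $\gamma=\delta^{5/9}\le1/2$. This gives
$$
\E U_x(Y_\delta)\le C\big(\delta+\gamma+\delta^{5/8}\gamma^{-1/8}\big)\bar u\le C\delta^{5/9}\bar u.
$$
Finally, condition on $X$ and apply symmetrization, the contraction principle, Jensen's inequality in $X'$ and desymmetrization. We get
$$
\E U_x\Big(\sum(\delta_i-\delta)z_iv_i\Big)\le\E U_x\Big(2\tau\sum\eps_i(\delta_i-\delta)(X_i'-X_i)v_i\Big)\le\E U_x(8\tau Y_\delta).
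$$
The first inequality in (a) completes the proof.
\end{proof}

We record two properties of $\sigma_p$. The ratio $\phi_p(t)/|t|^{\min\{p,2\}}$ is nondecreasing in $|t|$, so
\begin{equation}\label{hom}
\sigma_p(ar)\le a^{1/\min\{p,2\}}\sigma_p(r)\qquad(a\ge1).
\end{equation}
Apply this with $\bar p$ in place of $p$, and note that $\sigma_{\bar p}\le\sigma_p$. For any random variables $\zeta_i$ and $\theta_i$ with $|\theta_i|\le1$, we obtain
\begin{equation}\label{weak}
\E\max_\pm\Big\|\sum\pm\theta_i\zeta_iv_i\Big\|\le\sigma_p(r)\Big(1+\Big(\frac1r\sum\E\theta_i^2\big(\zeta_i^2+|\zeta_i|^{\bar p}\big)\Big)^{1/2}\Big).
\end{equation}

From now on $K=1$, and $\mu_i$ are the laws of variables satisfying (\ref{hyp}). Then $\mu_i(|y|>t)\le2e^{-t^p}$. By H\"older's inequality, the bounds on the variance and the fourth moment bound $\inf_a\int|y-a|\,d\mu_i$ from below. So there are $R\ge1$ and $c_0>0$, depending only on $p$ and $\kappa$, such that
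\begin{equation}\label{bulk}
e^{-R^p}\le\frac1{16},\qquad\inf_a\int_{[-R,R]}|y-a|\,d\mu_i(y)\ge c_0.
\end{equation}
Let $m_i=\mu_i(|y|>R)\le1/8$. For $0\le s\le1$ define
$$
\mu_{i,s}=\frac{1-s\one_{\{|y|>R\}}}{1-sm_i}\,\mu_i,\qquad\alpha_{i,s}=\frac{\one_{\{|y|>R\}}}{1-sm_i}\,\mu_i .
$$
Also put $\lambda=2^{-p}/36$ and $w(y)=\exp(2+\lambda|y|^p)$.

\begin{pro}\label{first}
Let $0\le s<1$, $I\subset\{1,\dots,n\}$ and $v\in E$. Let $x=v+\sum_{i\in I}X_iv_i$, where the $X_i$ are independent with laws $\mu_{i,s}$. Put $g_i(y)=\E(\|x\|\mid X_i=y)-\E\|x\|$. If $|h_i|\le1$ and $\rho=\sum_{i\in I}\int h_i^2\,d\alpha_{i,s}$, then for $r\ge1$
$$
\sum_{i\in I}\int|h_ig_i|\,w\,d\alpha_{i,s}\le C(1-s)^{-4/9}\big(1+\sqrt{\rho/r}\big)\sigma_p(r).
$$
\end{pro}
\begin{proof}
Write $\eta=1-s$ and $\Sigma=(1+\sqrt{\rho/r})\sigma_p(r)$. The function $a_i(y)=\E(\langle\nabla_x,v_i\rangle\mid X_i=y)$ is a subgradient of $g_i$, so
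$$
a_i(y')(y-y')\le g_i(y)-g_i(y')\le a_i(y)(y-y').
$$
Integrating in $y'$ with respect to $\mu_{i,s}$, we get, for $|y|>R$,
$$
|g_i(y)|\le C|y|\big(|a_i(y)|+b_i\big),\qquad b_i=\E|\langle\nabla_x,v_i\rangle|(1+|X_i|).
$$
The numbers $c_i=\int|yh_i|w\,d\alpha_{i,s}$ satisfy $c_i\le C$ and $\sum c_i^2\le C\rho$. So $\sum c_ib_i\le C\Sigma$ by (\ref{weak}).

It remains to treat the terms with $a_i$. We may assume that $h_ia_i\ge0$. Let $t=2^kR$, $k\ge0$, and $G=\{t<|y|\le2t\}$. We will show that
\begin{equation}\label{level}
\E\Big\langle\nabla_x,\sum(h_i\one_G)(X_i)v_i\Big\rangle\le Ct^C\eta^{5/9}e^{-t^p/18}\,\Sigma.
\end{equation}
The left side equals $\eta\sum\int_Gh_ia_i\,d\alpha_{i,s}$, and $|y|w(y)\le Cte^{t^p/36}$ on $G$. So the proposition follows from (\ref{level}) by summing over $k$.

Put $\delta=4\eta e^{-t^p}\le1/4$. Since $\mu_{i,s}(G)\le\delta$, we can write
$$
X_i=(1-\delta_i)X_i^0+\delta_i\xi_i .
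$$
Here all variables on the right are independent, $\delta_i$ is Bernoulli with mean $\delta$, and $X_i^0$ has law $\mu_{i,s}(\,\cdot\mid G^c)$. Let $\theta_i=(h_i\one_G)(\xi_i)$. Then $(h_i\one_G)(X_i)=\delta_i\theta_i$ and
\begin{equation}\label{theta}
\sum\E\theta_i^2\le\eta\rho/\delta\le\rho e^{t^p}.
\end{equation}
Split $\delta_i\theta_i=\delta\theta_i+(\delta_i-\delta)\theta_i$. By (\ref{weak}), the first part contributes at most $C\delta e^{t^p/2}\Sigma$ to the left side of (\ref{level}).

For the second part, condition on $(\xi_i)$, and let $X'$ be a conditionally independent copy of $X$. For $j\ge0$ put $I_j=\{i:2^{-j-1}<|\theta_i|\le2^{-j}\}$ and
$$
Y_j=\sum_{i\in I_j}(\delta_i-\delta)2^j\theta_iv_i,\qquad y_j=\frac12\sum_{i\in I_j}(X_i-X_i')v_i .
$$
Fix $j$ and condition also on the $X_i$ with $i\notin I_j$. Let $\tilde x$ be obtained from $x$ by replacing $X_i$ with $\tilde X_i=(1-\delta)X_i^0+\delta\xi_i$ for $i\in I_j$. Thus $\tilde x$ is the average of $x$ over $(\delta_i)_{i\in I_j}$. Let $\bar x$ be the common conditional mean of $x$ and $\tilde x$. We have
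$$
x+Y_j=\tilde x+\sum_{i\in I_j}(\delta_i-\delta)z_iv_i,\qquad z_i=\xi_i-X_i^0+2^j\theta_i .
$$
Here $|z_i|\le2t+1+|X_i^0|$. By (\ref{bulk}), $\E|X_i^0-a|\ge\max\{c_0,|a|-C\}$ for all $a$. So Lemma \ref{noise} applies to the variables $\tilde X_i$ with $\tau=Ct$. Together with (a), it gives
\begin{align*}
\E\langle\nabla_x,Y_j\rangle&\le\E\|x+Y_j\|-\E\|x\|\le\E\|x+Y_j\|-\E\|\tilde x\|\\
&=\E B_{\tilde x}(x+Y_j-\tilde x)\le Ct^C\delta^{5/9}\,\E U_{\bar x}(\tilde x-\bar x).
\end{align*}
By Jensen's inequality and (a),
$$
\E U_{\bar x}(\tilde x-\bar x)\le\E U_{\bar x}(x-\bar x)\le C\E U_x(x-\bar x)\le C\E U_x(y_j).
$$
Now keep only the conditioning on $(\xi_i)$. Interchanging $X$ and $X'$ on any of the sets $I_j$ preserves their joint law. It changes the sign of $y_j$ and fixes $x-\sum_ly_l$. Hence (c) applies, and
$$
\E\Big\langle\nabla_x,\sum(\delta_i-\delta)\theta_iv_i\Big\rangle=\sum_j2^{-j}\E\langle\nabla_x,Y_j\rangle\le Ct^C\delta^{5/9}\,\E\Big\|\sum_j2^{-j}\eps_jy_j\Big\|.
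$$
The coefficient of $v_i$ in the last sum has modulus at most $|\theta_i||X_i-X_i'|$. If $\theta_i\ne0$, then $|\xi_i|\le2t$, so the conditional moments of $X_i-X_i'$ of orders $2$ and $\bar p$ are at most $Ct^{\bar p}$. Averaging over $(\xi_i)$ and using (\ref{weak}) and (\ref{theta}), we get the bound $Ct^C\delta^{5/9}e^{t^p/2}\Sigma$. Since $5/9-1/2=1/18$, this proves (\ref{level}).
\end{proof}

{\it Proof of Theorem \ref{main}.}

{\it Step 1: revealing the large coordinates.} Let $\tau_i$ be uniform on $[0,1]$, independent of each other and of $X$. Put $\omega_i(s)=X_i$ if $|X_i|>R$ and $\tau_i\le s$, and $\omega_i(s)=*$ otherwise. Then $\omega$ is a Markov process with at most $n$ jumps. A coordinate in the state $*$ jumps to $dy$ at rate $\alpha_{i,s}(dy)$. Given $\omega(s)$, the hidden $X_i$ are independent with laws $\mu_{i,s}$.

Let $f_s(\omega)=\E(Z\mid\omega(s)=\omega)$, and let $\omega^{i,y}$ denote $\omega$ with $y$ in the $i$-th place. Differentiating $\mu_{i,s}$ in $s$ gives the backward equation
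\begin{equation}\label{back}
\partial_sf_s(\omega)+\sum_{i:\,\omega_i=*}\int\big(f_s(\omega^{i,y})-f_s(\omega)\big)\,\alpha_{i,s}(dy)=0.
\end{equation}
The differences here are the functions $g_i$ of Proposition \ref{first}, with $I=\{i:\omega_i=*\}$.

Fix $r\ge1$ and a function $\chi$ of $\omega(1)$ such that $1/2\le\chi\le e^r$ and $\E\chi=1$. Let $\Q$ have density $\chi$ with respect to $\PP$. In Steps 2 and 3 we prove that
\begin{equation}\label{tilt}
\big|\E_\Q f_1(\omega(1))-\E Z\big|\le C_1\sigma_p(r).
\end{equation}

{\it Step 2: the entropy of the change of measure.} The function $H_s(\omega)=\E(\chi\mid\omega(s)=\omega)$ also solves (\ref{back}). Under $\Q$ the jump rates are multiplied by $\varrho=H_s(\omega^{i,y})/H_s(\omega)\le2e^r$. Let $\ell(\varrho)=\varrho\ln\varrho-\varrho+1$. We use the standard entropy identity for jump processes; compare \cite{BDM}. Dynkin's formula for $\ln H_s$ gives, for every stopping time $\tau\le1$,
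\begin{equation}\label{ent}
\E_\Q\Big(\int_\tau^1\sum_{i:\,\omega_i(s)=*}\int\ell(\varrho)\,d\alpha_{i,s}\,ds\Bigm|\mathcal F_\tau\Big)=\E_\Q\Big(\ln\frac{\chi}{H_\tau(\omega(\tau))}\Bigm|\mathcal F_\tau\Big)\le2r,
\end{equation}
where $(\mathcal F_s)$ is the filtration of $\omega$.

Call a jump to $y$ {\it forced} if its multiplier satisfies $\varrho>w(y)$. Let $\Theta_s$ be the sum of $1+\lambda|y|^p$ over the forced jumps up to time $s$. For a forced jump,
$$
1+\lambda|y|^p\le\ln\varrho-1\le r,\qquad(1+\lambda|y|^p)\varrho\le\ell(\varrho).
$$
So (\ref{ent}) gives $\E_\Q(\Theta_1-\Theta_{\tau-}\mid\mathcal F_\tau)\le3r$. The power $\Theta_1^k$ is at most $k!$ times the sum of products of jumps of $\Theta$ at times $s_1\le\dots\le s_k$. Conditioning successively, starting from the last factor, we get
\begin{equation}\label{energy}
\E_\Q\Theta_1^k\le k!\,(3r)^k\qquad(k=1,2,\dots).
\end{equation}

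{\it Step 3: removing the forced jumps.} Let $\omega'$ copy the unforced jumps of $\omega$ and ignore the forced ones. After a forced jump of $\omega_i$, the coordinate $\omega_i'$ stays equal to $*$. Under $\Q$, a coordinate with $\omega_i'(s)=*$ jumps at rate $\varrho'\alpha_{i,s}$. Here $\varrho'=\varrho\one_{\{\varrho\le w\}}$ if $\omega_i(s)=*$, and $\varrho'=0$ otherwise.

Put $h_i=(\varrho'-1)/w$, so that $|h_i|\le1$. If $\omega_i(s)=*$, then $h_i^2\le2\ell(\varrho)$, because $\ell(\varrho)\ge(\varrho-1)^2/(2\max\{1,\varrho\})$. There are at most $\Theta_1$ other indices with $\omega_i'(s)=*$, and each $\alpha_{i,s}$ has mass at most one. By (\ref{ent}) and (\ref{energy}),
$$
\E_\Q\int_0^1\rho_s\,ds\le7r,\qquad\text{where}\quad\rho_s=\sum_{i:\,\omega_i'(s)=*}\int h_i^2\,d\alpha_{i,s}.
$$
By (\ref{back}), the drift of $f_s(\omega'(s))$ under $\Q$ is $\sum\int h_ig_iw\,d\alpha_{i,s}$, with $g_i$ computed at the state $\omega'(s)$. Dynkin's formula, Proposition \ref{first} and the Cauchy--Schwarz inequality give
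$$
\big|\E_\Q f_1(\omega'(1))-\E Z\big|\le C\sigma_p(r)\,\E_\Q\int_0^1(1-s)^{-4/9}\big(1+\sqrt{\rho_s/r}\big)\,ds\le C\sigma_p(r),
$$
since $(1-s)^{-8/9}$ is integrable.

The states $\omega(1)$ and $\omega'(1)$ differ only at the forced coordinates. There $|X_i|>R\ge1$, while $\mu_{i,1}$ is supported in $[-R,R]$. So, by (\ref{hom}),
$$
\big|f_1(\omega(1))-f_1(\omega'(1))\big|\le2\sigma_p(\Theta_1/\lambda)\le2\sigma_p(r)\Big(1+\frac{\Theta_1}{\lambda r}\Big)^{1/\min\{p,2\}}.
$$
Together with (\ref{energy}), this proves (\ref{tilt}).

{\it Step 4: the tails.} Let $G=\{f_1(\omega(1))-\E Z>2C_1\sigma_p(r)\}$. If $\PP(G)\ge e^{-r}$, then $\chi=\frac12(1+\one_G/\PP(G))$ contradicts (\ref{tilt}). The same argument applies to the lower tail, so
\begin{equation}\label{large}
\PP\big(|f_1(\omega(1))-\E Z|>2C_1\sigma_p(r)\big)\le2e^{-r}.
\end{equation}

Given $\omega(1)$, the variable $Z$ is a convex function of independent variables with values in $[-R,R]$. Let $\nu$ be their joint law. Talagrand's convex hull inequality \cite[Th.4.1.1]{Tal} implies that, for a closed convex subset $A$ of the cube,
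$$
\nu(A)\,\nu\Big(y:\ \min_{y'\in A}|y-y'|_2>2Ru\Big)\le e^{-u^2/4}.
$$
If two points of the cube are at Euclidean distance at most $2Ru$, the values of $Z$ at them differ by at most $2R\sigma_p(u^2)$. Take sublevel sets of $Z$ for $A$. It follows that $Z$ is within $2R\sigma_p(u^2)$ of its conditional median with conditional probability at least $1-4e^{-u^2/4}$. By (\ref{hom}), this median is within $C\sigma_p(1)$ of the conditional mean $f_1(\omega(1))$. Hence
$$
\PP\big(|Z-f_1(\omega(1))|>C\sigma_p(r)\big)\le e^{-r}.
$$
Combine this with (\ref{large}), replace $r$ by $3r$ and use (\ref{hom}). This proves (\ref{tail}) for admissible spaces.

{\it Step 5: reduction to finite dimensions.} Inequality (\ref{tail}) passes to limits of the vectors $v_0,\dots,v_n$. Trace class operators are limits of finite matrices, and
$$
A\mapsto\frac12\begin{pmatrix}0&A\\A^*&0\end{pmatrix}
$$
is a real linear isometry into a space $(\HH,\|\cdot\|_1)$. So Proposition \ref{nuc} settles the nuclear case.

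In the lattice case we may assume $q\ge2$, since $q$-concavity with constant one is preserved when $q$ increases \cite[Sect.1.d]{LT}. A $q$-concave lattice contains no copy of $c_0$, so it is order continuous and order complete \cite[Sect.1.a]{LT}. By Freudenthal's spectral theorem, $v_0,\dots,v_n$ can be approximated by elements of a finite-dimensional sublattice. Proposition \ref{lat} applies to this sublattice.

Finally, (\ref{psi}) follows from (\ref{tail}), because $\sigma_p(r)\le2r^{1/p}\Lip_{\bar p}$ for $r\ge1$. \qed

\medskip
{\it Proof of Theorem \ref{cotype}.}
A Banach lattice of finite cotype is $q$-concave for some $q<\infty$ \cite[Sect.1.f]{LT}. It then has an equivalent lattice norm whose $q$-concavity constant is one \cite[Prop.1.d.8]{LT}. Theorem \ref{main} applies to this norm for every $p$.

Suppose that the space does not have finite cotype, and fix any equivalent norm. By \cite{MP}, for every $n$ there are vectors with $|h|_\infty\le\|\sum_{i=1}^nh_iv_i\|\le2|h|_\infty$ for all $h$. Then $\Lip_{\bar p}\le2$. Take $v_0=0$ and the variables of Example \ref{bad}, which satisfy (\ref{hyp}) with $K=2^{1/p}$ and $\kappa=2^{-1/p}$. Each of the events $Z\le2$ and $Z\ge(\ln n)^{1/p}$ has probability at least $1/4$. So (\ref{psi}) cannot hold with a constant independent of $n$. \qed

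\begin{exa}
Let $X$ have independent coordinates with variance one and $\|X_i\|_{\psi_2}\le K$. For every matrix $B$ with $n$ columns and every $1\le q<\infty$,
$$
\big\||BX|_q-\E|BX|_q\big\|_{\psi_2}\le C(K,q)\,\|B\|_{\ell_2\to\ell_q}.
$$
If $A_1,\dots,A_n$ are $d\times d$ matrices, orthonormal in the Hilbert--Schmidt inner product, then $\Lip_2\le\sqrt d$ for the nuclear norm. So $Z=\|A_0+\sum X_iA_i\|_1$ satisfies
$$
\|Z-\E Z\|_{\psi_2}\le C(K)\sqrt d
$$
for every $A_0$. In both cases the general estimates of \cite{KZ,HT} give an additional factor $\sqrt{\ln n}$.
\end{exa}

\begin{rem}
The proof that finite cotype is necessary works in every Banach space. We do not know whether every Banach space of finite cotype has an equivalent norm with the $\psi_p$-concentration property.
\end{rem}

\end{document}
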